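# Hitting Times and the Safe Stepsize of Feedback Distributed Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In feedback distributed gradient descent, each of $N$ agents updates a copy of the whole control input, applies only its own block, and measures a common output. We ask which property of the control graph limits the stepsize. For stable linear plants, positive semidefinite mixing matrices, and smooth convex costs with a nonempty bounded solution set, we determine the largest stepsize that is safe for all costs, up to factors that depend only on plant gains. If every agent has nonzero steady-state gain, it is inversely proportional to the largest standard deviation of the expected hitting times of a node. For fixed gains it is thus $O(N^{-1/2})$ on every graph, including the complete graph. For costs that involve only the agent's own input and the output, the applied input converges to an exact optimizer, and a smaller graph quantity sets the stepsize. This second bound is order-optimal in large networks with injective steady-state map. The results correct an earlier stepsize condition for this controller.

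**Keywords:** feedback optimization, distributed control, stepsize selection, random walks

## 1 Introduction

Feedback optimization steers a plant to an optimal steady state by running an optimization method on measured outputs, so that disturbances need not be known. Its main design parameter is the stepsize, which trades speed against stability. When the costs are private, the stepsize must work for every cost in a prescribed class.

For centralized controllers, stability conditions follow from timescale separation [3] or quadratic constraints [4]. Recent discrete-time bounds assume strong convexity or quadratic growth [5]. Distributed designs use saddle flows [6], tracking of aggregates [7], or zeroth-order estimates [8]. Closest to our work, Mehrnoosh and Bianchin [1], [2] place distributed gradient descent (DGD) in feedback with a linear plant. For ordinary DGD with convex $L$-smooth costs, the stability bound is $(1+\lambda_N(W))/L$, where $W$ is the mixing matrix [9]; see also [10]. This bound does not deteriorate when the network mixes slowly, and neither does the condition stated in [1], [2]. In the feedback setting, however, the plant receives an input assembled from pieces of different copies. To our knowledge, the effect of this assembly on stability has not been quantified.

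We make three contributions. First, for general convex costs, we prove convergence below a stepsize of order $1/(L\tau)$, where $\tau$ measures the spread of hitting times. We also construct divergent instances above that order, for every admissible mixing matrix and every stable plant in which each agent has nonzero steady-state gain. Second, for costs that use only the agent's own input and the output, we prove exact convergence below a stepsize of order $1/(L\kappa)$, where $\kappa\le\tau$ is a 2-summing norm. This order is optimal when the steady-state map is injective and $\kappa$ exceeds a plant-dependent constant. Third, we find the exact asymptotic constant for output costs, unit-gain plants, and rapidly mixing transitive graphs. Throughout, $W$ is positive semidefinite and the solution set is nonempty and bounded.

Section 2 states the problem and Section 3 proves the bounds. Section 4 works out examples, and Section 5 concludes.

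## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_\infty$ for the largest absolute row sum. The $i$th column of $M$ is $M_i$, its pseudoinverse is $M^+$, and $|M|$ is taken entrywise. The standard basis of $\mathbb R^N$ is $(\varepsilon_i)$, and $J=\mathbf 1\mathbf 1^T/N$. An $N\times N$ matrix $M$ acts on a stacked vector $g=\mathrm{col}(g_1,\dots,g_N)$ as $M\otimes I$. We set $\bar g=\frac1N\sum_i g_i$ and $g^\perp=(I-J)g$. For sequences, $\Delta v^k=v^{k+1}-v^k$ and $\|v\|_T^2=\sum_{k=0}^T\|v^k\|^2$. In estimates involving $\|\cdot\|_T$, the symbol $O(1)$ means bounded independently of $T$.

**Problem Setting.** There are $N\ge2$ agents, and agent $j$ actuates block $j$, of size $m_j\ge1$, of the input $v\in\mathbb R^m$ of

$$x^{k+1}=Ax^k+Bv^k+Ew,\qquad y^k=Cx^k+Dv^k. \tag{1}$$

The disturbance $w$ is constant and unknown.

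**Assumption 1.** *The matrix $A$ is Schur stable.* □

Let $G(z)=C(zI-A)^{-1}B+D$, $G=G(1)$, $H=C(I-A)^{-1}E$, and $\Pi^T=[I,\ G^T]$. The agents seek to minimize

$$f(v):=\frac1N\sum_{i=1}^N\Phi_i(v,Gv+Hw). \tag{2}$$

In the controller of [1], agent $i$ holds a copy $u_{(i)}\in\mathbb R^m$, and

$$u_{(i)}^{k+1}=\sum_j w_{ij}u_{(j)}^k-\eta\,\Pi^T\nabla\Phi_i(\zeta_i^k),\qquad \zeta_i^k=\mathrm{col}(u_{(i)}^k,y^k),\qquad v^k=Su^k. \tag{3}$$

Here $u$ stacks the copies, and block $j$ of $Su$ is block $j$ of $u_{(j)}$.

**Assumption 2.** *Each $\Phi_i$ is convex with $L$-Lipschitz gradient. The set of minimizers of $f$ is nonempty and bounded.* □

**Assumption 3.** *The matrix $W=[w_{ij}]$ is symmetric, doubly stochastic and positive semidefinite, with second largest eigenvalue $\beta<1$.* □

Semidefiniteness can always be arranged by passing to $(I+W)/2$. Assumptions 1–3 are in force throughout, and all costs constructed below satisfy Assumption 2.

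We call the costs *local-input* if $\Phi_i$ depends only on block $i$ of the input and on $y$. We call them *output* costs if they depend only on $y$. For a given plant, $W$ and $L$, the *safe stepsize* of a class of costs is the supremum of those $\bar\eta$ such that all trajectories of (1), (3) converge for every $\eta\in(0,\bar\eta)$ and all costs in the class. For general, local-input and output costs we denote it by $\eta_{\rm gen}\le\eta_{\rm loc}\le\eta_{\rm out}$.

**Plant and graph constants.** Let $G_{[j]}$ be block column $j$ of $G$. The plant enters our bounds only through

$$\gamma=\sup_{|z|>1}\|G(z)\|,\quad \ell=\sup_{|z|>1}\frac{\|G(z)-G\|}{|z-1|},\quad \rho=\min_j\|G_{[j]}\|,\quad \sigma=\min_{\|v\|=1}\|Gv\|.$$

We put $\Gamma=\sqrt{1+\gamma^2}\ge\|\Pi\|$.

For a probability vector $\mu$ let $\|\xi\|_\mu^2=\sum_j\mu_j\xi_j^2$, and define $\pi_2(M)=\max_\mu\sum_i\|M_i\|_\mu$. This is the 2-summing norm of $M$ on $\ell_\infty^N$ [12], although we use only the definition. The graph enters through

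$$Z=(I-W)^+,\qquad \tau=\sqrt N\max_j\|Z_j\|,\qquad \kappa=\pi_2(Z). \tag{4}$$

To interpret $\tau$, let $t_i$ be the expected time for the random walk $W$ to reach $j$ from $i$. Then $(I-W)t=\mathbf 1-N\varepsilon_j$, so $(I-J)t=-NZ_j$. Hence $\sqrt N\|Z_j\|$ is the standard deviation of $t_i$ over a uniformly chosen starting node $i$.

**Lemma 1 (Elementary properties).** *The function $\pi_2$ is a norm, nondecreasing in each $|M_{ji}|$, with $\pi_2(J)=1$. It satisfies $\|M\|_\infty\le\pi_2(M)$ and $\pi_2(MM')\le\pi_2(M)\|M'\|_\infty$. For symmetric $M$, we have $\|M\|_F\le\pi_2(M)\le\sqrt N\max_j\|M_j\|$. In particular,*

$$\max\Big\{\sqrt{N-1},\ \frac1{1-\beta}\Big\}\le\|Z\|_F\le\kappa\le\tau. \tag{5}$$

*Proof.* The first sentence is immediate. Point masses $\mu$ give the row sums. The product bound follows from $(MM')_i=\sum_lM_lM'_{li}$, and the upper bound for symmetric $M$ follows from Cauchy–Schwarz.

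For the lower bound, discard zero rows and columns, and put $c_i=\|M_i\|$ and $\mu_j=c_j^2/\|M\|_F^2$. Cauchy–Schwarz gives $\|M\|_F\|M_i\|_\mu\ge\sum_jM_{ji}^2c_j/c_i$. Sum over $i$ and use $c_j/c_i+c_i/c_j\ge2$. Finally, $Z$ has $N-1$ eigenvalues that are at least $1$, and the largest is $1/(1-\beta)$. ∎

## 3 Methodology and Analysis

### 3.1 General costs

The response of a stable causal linear system has $\|\cdot\|_T$-norm at most its $H_\infty$ gain times that of the input, plus $O(1)$ from the initial state. Thus (1) with $w=0$ satisfies

$$\|y\|_T\le\gamma\|v\|_T+O(1),\qquad \|y-Gv\|_T\le\ell\|\Delta v\|_T+O(1). \tag{6}$$

For the second bound, the state $\xi=x-(I-A)^{-1}Bv$ obeys $\xi^{k+1}=A\xi^k-(I-A)^{-1}B\Delta v^k$, with output $C\xi=y-Gv$ and transfer function $(G(z)-G)/(z-1)$.

Suppose the closed loop has an equilibrium, and mark deviations from it with a tilde. Write $\tilde u_{(i)}=a+e_i$ with $\sum_ie_i=0$, and define

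$$p_i=\nabla\Phi_i(\zeta_i)-\nabla\Phi_i(\zeta_i^{\rm eq}),\quad g_i=\Pi^Tp_i,\quad h=\tilde y-Ga,\quad d_i=\mathrm{col}(e_i,h).$$

Then $\tilde\zeta_i=\Pi a+d_i$, and

$$a^{k+1}=a^k-\eta\bar g^k,\qquad e^{k+1}=(W-J)e^k-\eta(g^k)^\perp,\qquad \tilde v=a+Se. \tag{7}$$

We use cocoercivity, $\langle p_i,\tilde\zeta_i\rangle\ge\|p_i\|^2/L$, and a standard quasi-Fejér argument [13].

**Lemma 2 (Energy estimates).** *Along every trajectory,*

$$\begin{aligned}\max\{\|e\|_T,\sqrt N\|Se\|_T\}&\le\eta\tau\|g^\perp\|_T+O(1),\\ \sqrt N\|h\|_T&\le\eta\gamma\tau\|g^\perp\|_T+\eta\ell\|Jg\|_T+O(1),\end{aligned} \tag{8}$$

$$\frac1L\|p\|_T^2\le\sum_{k=0}^T\langle p^k,d^k\rangle+\frac\eta2\|Jg\|_T^2+O(1). \tag{9}$$

*If $\|p\|_T=O(1)$, the trajectory converges to an equilibrium.*

*Proof.* Let $R=(zI-W+J)^{-1}(I-J)$ with $|z|=1$. Since $|z-\lambda|\ge1-\lambda$ for $\lambda\in[0,1)$, we have $RR^*\preceq Z^2$. Thus $\|R\|\le\tau$, and each row of $R$ has norm at most $\tau/\sqrt N$. Block $j$ of $SRg$ is row $j$ of $R$ applied to the $j$th blocks of the $g_i$. Cauchy–Schwarz and summation over $j$ give $\sqrt N\|SR\|\le\tau$.

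This proves the first line of (8). For the second, split the plant input into $Se$ and $a$, and apply the two bounds in (6), respectively.

Next, (7) and cocoercivity give

$$\frac N{2\eta}\big(\|a^{k+1}\|^2-\|a^k\|^2\big)\le-\frac1L\|p^k\|^2+\langle p^k,d^k\rangle+\frac\eta2\|Jg^k\|^2. \tag{10}$$

Summation proves (9).

If $p$ is square summable, so are $g$, $e$ and $d$, and (10) shows that $\|a^k\|$ converges. Also $e^k\to0$ and $\Delta v^k\to0$, so $x^k-(I-A)^{-1}(Bv^k+Ew)\to0$. The trajectory therefore has a cluster point. At this point the plant is at steady state, $e=0$ and $p=0$, so it is an equilibrium. Taking it as the reference leaves the sequence $p$ unchanged. The new $\|a^k\|$ thus converges too, and its limit is zero. ∎

**Theorem 1 (Convergence for general costs).** *If*

$$\eta L\Gamma^2\big(\tau+\ell+\tfrac12\big)<1,$$

*then every trajectory converges to an equilibrium. With $\theta=\eta L\Gamma^2\tau$ and $v^*$ a minimizer of $f$, the average $\bar u$ of the limiting copies satisfies*

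$$f(\bar u)-f(v^*)\le\frac{\theta^2}{2NL(1-\theta)^2}\sum_i\|\nabla\Phi_i(v^*,Gv^*+Hw)\|^2.$$

*Proof.* *1) Existence of an equilibrium.* Put $\zeta^0=\mathrm{col}(v^*,Gv^*+Hw)$ and $p_i^0=\nabla\Phi_i(\zeta^0)$, so that $\sum_i\Pi^Tp_i^0=0$. Write $u_{(i)}=v^*+a+e_i$ with $Je=0$. At steady state,

$$\zeta_i=\zeta^0+\Pi a+d_i(e),\qquad d_i(e)=\mathrm{col}(e_i,GSe).$$

With $F_i=\Pi^T\nabla\Phi_i(\zeta_i)$, the equilibrium equations are $e=-\eta ZF$ and $\sum_iF_i=0$.

The bounds on $R$ at $z=1$ give $\|d(ZF)\|\le\Gamma\tau\|F\|$. For fixed $a$, the map $e\mapsto-\eta ZF$ is therefore a $\theta$-contraction in the norm $\|d(e)\|$. Its fixed point depends continuously on $a$. At this fixed point let $\phi(a)=\sum_iF_i$ and $p_i=\nabla\Phi_i(\zeta_i)-p_i^0$. Then

$$L\|d\|\le\theta(\|p\|+\|p^0\|),\qquad \langle\phi(a),a\rangle\ge\|p\|^2/L-\|p\|\|d\|.$$

Suppose $\langle\phi(a),a\rangle\le0$. Then $\|p\|\le L\|d\|$, and hence $L\|d\|\le\theta\|p^0\|/(1-\theta)$. Smoothness and convexity, both applied at $\zeta_i$, yield

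$$N\big(f(v^*+a)-f(v^*)\big)\le\langle\phi(a),a\rangle+\frac L2\|d\|^2\le\frac{\theta^2\|p^0\|^2}{2L(1-\theta)^2}. \tag{11}$$

A convex function with a nonempty bounded set of minimizers has bounded sublevel sets. So $\langle\phi(a),a\rangle>0$ on a large sphere, and Brouwer's theorem gives a zero of $\phi$. Moreover, (11) holds at every equilibrium, which proves the error bound.

*2) Convergence.* Return to the notation of Lemma 2. By (8), $\|d\|_T\le\eta(\Gamma\tau+\ell)\|g\|_T+O(1)$, and $\|g\|_T\le\Gamma\|p\|_T$. Substitution in (9) gives

$$\Big[\frac1L-\eta\Gamma^2\big(\tau+\ell+\tfrac12\big)\Big]\|p\|_T^2\le O(1)(1+\|p\|_T).$$

Hence $\|p\|_T=O(1)$, and Lemma 2 applies. ∎

The factor $\sqrt N$ in $\tau$ arises because the actuation error $Se$ reaches all $N$ agents through the output. The next result shows that this factor is necessary, however fast the plant is. We use the following observation:

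$$\|p-\alpha\zeta\|<\alpha\|\zeta\|\ \Longrightarrow\ p=K\zeta\ \text{ for some symmetric }K\text{ with }0\prec K\prec2\alpha I. \tag{12}$$

Indeed, take $K=\alpha I+tO$, where $t=\|p-\alpha\zeta\|/\|\zeta\|$ and $O$ is the identity or a reflection aligning $\zeta$ with $p-\alpha\zeta$.

**Theorem 2 (Divergence for general costs).** *Let $\rho>0$ and $\eta L\tau\ge5\Gamma^2/\rho^2$. There are costs $\Phi_i(\zeta)=\frac12\zeta^TK_i\zeta$, with $0\prec K_i\prec LI$, for which the closed-loop matrix has a real eigenvalue larger than $1$.*

*Proof.* Write $\zeta_i(u)=\mathrm{col}(u_{(i)},GSu)$. We first find $u$ and $p$ such that, for every $i$,

$$((I-W)u)_i=-\eta\Pi^Tp_i,\qquad \delta_i:=L\langle p_i,\zeta_i(u)\rangle-\|p_i\|^2>0. \tag{13}$$

*1) Positivity on average.* Let $j$ attain the maximum in (4), and put $r=Z_j/\|Z_j\|$. Choose a unit vector $q$ supported on block $j$ with $\|Gq\|\ge\rho$. Set

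$$b=\frac{2Gq}{\sqrt N\|Gq\|^2},\qquad u_{(i)}=\eta(Zr)_i\,q,\qquad p_i=\mathrm{col}(-r_iq-G^Tb,\ b).$$

Then $\Pi^Tp_i=-r_iq$, so the equation in (13) holds. Also $Su=\eta\tau q/\sqrt N$. Since $r$ and $Zr$ have zero sum,

$$\sum_i\langle p_i,\zeta_i(u)\rangle=\eta(2\tau-r^TZr)\ge\eta\tau,\qquad \sum_i\|p_i\|^2\le1+\frac{4\Gamma^2}{\rho^2}<\frac{5\Gamma^2}{\rho^2}.$$

Thus $\bar\delta>0$.

*2) Positivity for each agent.* Let $t_i=(\bar\delta-\delta_i)/L$, and choose a unit vector $q'\perp q$, which exists because $m\ge2$. For $c>0$, replace $u_{(i)}$ and $p_i$ by

$$u_{(i)}+\Big(c-\frac\eta c(Zt)_i\Big)q',\qquad p_i+\frac{t_i}c\,\mathrm{col}(q',0).$$

The equation in (13) is preserved because $\sum_it_i=0$. The vector $\zeta_i(u)$ changes by $c\Pi q'+O(1/c)$, and the original $p_i$ is orthogonal to $\Pi q'$. As $c\to\infty$, the new $\delta_i$ therefore tends to $\delta_i+Lt_i=\bar\delta$. So (13) holds for large $c$.

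*3) An unstable eigenvalue.* For a tuple $K=(K_i)$ of symmetric matrices, let $\chi(K)$ be the determinant of the linear map

$$u\mapsto(I-W)u+\eta\,\mathrm{col}\big(\Pi^TK_i\zeta_i(u)\big)_i.$$

By (13), and (12) with $\alpha=L/2$, the polynomial $\chi$ vanishes at a point of the open set $\Omega=\{K:0\prec K_i\prec LI\}$. It is not identically zero, since it is positive at $K_i=\mathrm{diag}(I,0)$.

Choose a basis of the space of tuples in which each element has a single nonzero component, of rank one. A determinant is affine along rank-one perturbations. Hence $\chi$ is affine in each coordinate, and in particular harmonic. By the strong minimum principle, $\chi(K)<0$ for some $K\in\Omega$.

For these costs, a Schur complement shows that the closed-loop matrix $\mathcal A$ satisfies $\det(I-\mathcal A)=\det(I-A)\chi(K)$. This is negative, because $\det(I-A)>0$ for Schur stable $A$. The characteristic polynomial of $\mathcal A$ thus has a root in $(1,\infty)$. ∎

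For $\rho>0$, Theorems 1 and 2 and (5) give

$$\frac1{\Gamma^2(\tau+\ell+\frac12)}\le L\eta_{\rm gen}\le\frac{5\Gamma^2}{\rho^2\tau}\le\frac{5\Gamma^2}{\rho^2\sqrt{N-1}}. \tag{14}$$

**Remark 1 (The condition in [1], [2]).** Fix a plant with $\rho>0$, such as $x^{k+1}=v^k$, $y=x$, and fix $L$. The stepsizes allowed by [1, Thm. 1] and [2, Thm. 4.1], with their parameter $\mu=1/4$, include an interval common to all $W\succeq0$. Replacing $W$ by $(1-\epsilon)I+\epsilon W$ multiplies $\tau$ by $1/\epsilon$. For small $\epsilon$, Theorem 2 therefore gives counterexamples to those statements. The potential used in [2] assigns agent $i$ the steady-state output $Gu_{(i)}+Hw$, whereas the plant produces $GSu+Hw$.

### 3.2 Local-input and output costs

Local-input costs are singled out in [2, Remark 2] for their practical relevance. To treat them we need two facts about random walks. For $s>0$, let $P^{(s)}=s((1+s)I-W)^{-1}$. This matrix is symmetric and doubly stochastic, with positive entries. Part (a) below adapts the comparison of averaged and ordinary mixing that goes back to [14], using a maximal function as in [15].

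**Lemma 3 (Random-walk estimates).** *(a) The matrix $M=\sum_{k\ge0}|W^k-J|$ satisfies $\pi_2(M)\le52\kappa$. (b) We have $\pi_2(P^{(1/\kappa)})\ge\sqrt{17}/4$.*

*Proof.* (a) Inequalities between arrays are entrywise. Let $t=\lceil5\kappa\rceil\le6\kappa$. Take $\xi\in[-1,1]^N$, and put $\xi^*=\sup_{k\ge t}|(W^k-J)\xi|\in[0,2]^N$.

For $k\ge t\ge1/(1-\beta)$, the function $\lambda^k(1-\lambda)$ increases on $[0,\beta]$, so $\|W^k(I-W)\|\le\beta^k(1-\beta)$. Since $\xi^*\le\sum_{k\ge t}|W^k(I-W)\xi|$, the mean of $\xi^*$ is at most $\beta^t\le\exp(-5)$.

For each $k<t$ we have $|(W^{2t}-J)\xi|\le W^k\xi^*$. Average over $k$, and use $\sum_{k<t}W^k=tJ+Z(I-W^t)$ and $\|Z\|_\infty\le\kappa$. This gives

$$\|W^{2t}-J\|_\infty\le\exp(-5)+2\kappa/t<\tfrac12.$$

Splitting the series for $M$ at $k=2t$ yields

$$M\le\sum_{k<2t}(W^k+J)+M|W^{2t}-J|=4tJ+Z(I-W^{2t})+M|W^{2t}-J|.$$

By Lemma 1, $\pi_2(M)\le4t+2\kappa+\frac12\pi_2(M)$, which proves (a).

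(b) Let $s=1/\kappa$ and $P=P^{(s)}$. The identity $sZ=(P-J)(I+sZ)$ and Lemma 1 give $\pi_2(P-J)\ge\frac12$. Let $\mu$ attain $\pi_2(P-J)$, and put $\mu'=(\mu+\mathbf 1/N)/2$. Let $c_i$ be the $\mu'$-mean of the column $P_i$, so that $\sum_ic_i=1$. The uniform mean of $P_i$ is $1/N$, and hence

$$\|P_i\|_{\mu'}^2-c_i^2\ge\tfrac12\|P_i-c_i\mathbf 1\|_\mu^2+\tfrac12(c_i-1/N)^2\ge\tfrac14\|P_i-J_i\|_\mu^2.$$

The triangle inequality in $\mathbb R^2$ now gives $\pi_2(P)^2\ge1+\frac14\pi_2(P-J)^2\ge17/16$. ∎

**Theorem 3 (Exact convergence for local-input costs).** *For local-input costs and any $\eta>0$, equilibria exist, and their applied inputs are exactly the minimizers of $f$. If*

$$\eta L\Gamma^2\big(52\kappa+\ell+\tfrac12\big)<1,$$

*then every trajectory converges to an equilibrium.*

*Proof.* *1) Equilibria.* Since $u_{(i)}$ and $v$ agree on block $i$, we have $\nabla\Phi_i(u_{(i)},y)=\nabla\Phi_i(v,y)$. Averaging (3) at an equilibrium gives $\nabla f(v)=0$. Conversely, for a minimizer $v^*$ put $F_i=\Pi^T\nabla\Phi_i(v^*,Gv^*+Hw)$. Then $u=\mathbf 1\otimes(v^*+\eta SZF)-\eta ZF$ defines an equilibrium with $Su=v^*$. We take it as the reference in (7).

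*2) The increments are square summable.* Let $V=\|\Delta v\|_T$. Applying (6) to deviations and to increments gives

$$\|\bar g-\nabla f(v)\|_T\le\Gamma L\ell V+O(1),\qquad \max_i\|\Delta g_i\|_T\le\Gamma^2LV+O(1).$$

Let $c_{ij}$ be the $\|\cdot\|_T$-norm of block $j$ of $\Delta g_i$, and let $M$ be as in Lemma 3. By (7) and Young's convolution inequality, block $j$ of $S\Delta e$ has norm at most $\eta\sum_iM_{ji}c_{ij}+O(1)$. Furthermore,

$$\Big(\sum_j\Big(\sum_iM_{ji}c_{ij}\Big)^2\Big)^{1/2}=\max_\mu\sum_{i,j}\sqrt{\mu_j}\,M_{ji}c_{ij}\le\pi_2(M)\max_i\|\Delta g_i\|_T.$$

Hence $\|S\Delta e\|_T\le52\eta\kappa\Gamma^2LV+O(1)$.

Now $\eta\bar g=S\Delta e-\Delta v$, and $\nabla f$ is $L\Gamma^2$-Lipschitz. Summing the descent inequality for $f$ along $v^k$ gives

$$f(v^*)-f(v^0)\le-\Big[\frac1\eta-L\Gamma^2\big(52\kappa+\ell+\tfrac12\big)\Big]V^2+O(1)V.$$

Thus $V=O(1)$. Consequently, $\bar g$ and $\tilde y-G\tilde v$ are square summable.

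*3) Convergence.* The input part of $p_i$ is supported on block $i$, where $e_i$ and $Se$ agree. Since $h=GSe+(\tilde y-G\tilde v)$,

$$\langle p,d\rangle=N\langle\bar g,Se\rangle+\sum_i\langle p_i,\mathrm{col}(0,\tilde y-G\tilde v)\rangle.$$

By Step 2 and (8), the right side of (9) is at most $O(1)(1+\|p\|_T)$. So $\|p\|_T=O(1)$, and Lemma 2 applies. ∎

The copies need not agree in the limit. For these costs, however, their disagreement leaves no bias in the applied input. We next show that the order $1/\kappa$ cannot be improved, even for output costs.

**Theorem 4 (Divergence for output costs).** *Let $\sigma>0$. Suppose that $s>0$ and $0<\theta<1-2s\ell/\sigma$ satisfy $\theta\pi_2(P^{(s)})>1$. If*

$$\eta L\sigma^2\ge\frac{2s}{\theta\pi_2(P^{(s)})-1}, \tag{15}$$

*then there are convex quadratic output costs, with $f$ strongly convex, for which the closed-loop matrix has the eigenvalue $1+s$. In particular, such costs exist with $s=1/\kappa$ whenever $\kappa>200\ell/\sigma$ and $\eta L\kappa\ge100/\sigma^2$.*

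*Proof.* *1) An extremal configuration.* Let $P=P^{(s)}$, let $\mu$ attain $\pi_2(P)$, and put $c_i=\|P_i\|_\mu>0$. By first-order optimality, $\sum_iP_{ji}^2/c_i$ has the same value for all $j$ with $\mu_j>0$. Averaging against $\mu$ shows that this value is $\pi_2(P)$.

Choose a unit vector $q_j$ in each input block, and define the unit vectors

$$v=\sum_j\sqrt{\mu_j}\,q_j,\qquad r_i=\frac1{c_i}\sum_j\sqrt{\mu_j}\,P_{ji}\,q_j.$$

The optimality condition says that $SPr=\pi_2(P)v$.

*2) A growing mode.* Set

$$\alpha=\frac s{\eta(\theta\pi_2(P)-1)},\qquad g_i=\alpha(v-\theta r_i),\qquad u=-\frac\eta sPg,\qquad z=1+s.$$

Then $Su=v$ and $zu=Wu-\eta g$. The plant state $x=(zI-A)^{-1}Bv$ satisfies $zx=Ax+Bv$ and produces $y=G(z)v$.

*3) The costs.* The vector $v'=G^+y$ satisfies $\|v'-v\|\le s\ell/\sigma$. Therefore

$$\|g_i-\alpha v'\|\le\alpha(\theta+s\ell/\sigma)<\alpha(1-s\ell/\sigma)\le\alpha\|v'\|.$$

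By (12), $g_i=K_iv'$ with $0\prec K_i\prec2\alpha I$. Let $\Phi_i(y)=\frac12(G^+y)^TK_iG^+y$. Its gradient has Lipschitz constant at most $2\alpha/\sigma^2\le L$, by (15). Since $G^+G=I$, the function $f$ is strongly convex and $G^T\nabla\Phi_i(y)=g_i$. Thus $(x,u)$ is an eigenvector with eigenvalue $z$.

For the last assertion take $s=1/\kappa$ and $\theta=0.99$. Lemma 3(b) gives $\theta\pi_2(P)-1>0.02$. ∎

For $\sigma>0$ and $\kappa>200\ell/\sigma$, we conclude that

$$\frac1{\Gamma^2(52\kappa+\ell+\frac12)}\le L\eta_{\rm loc}\le L\eta_{\rm out}\le\frac{100}{\sigma^2\kappa}. \tag{16}$$

By (5), the restriction on $\kappa$ holds for every $W$ once $\sqrt{N-1}>200\ell/\sigma$.

### 3.3 Transitive graphs

Call $W$ *transitive* if the permutations preserving it act transitively on the agents. All columns of $Z$ then have the same norm, so (5) gives

$$\kappa=\tau=\|Z\|_F=\Big(\sum_{k=2}^N(1-\lambda_k(W))^{-2}\Big)^{1/2}. \tag{17}$$

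If also $w_{ii}\ge1/2$, then by [11, Thm. 1.5] this quantity is within universal constant factors of the *intersection time*. That is the expected time until the paths of two independent random walks share a node, maximized over starting nodes. In this case, (14) and (16) identify the safe stepsize with the inverse intersection time, up to $L$ and plant constants.

**Corollary 1 (Exact asymptotic constant).** *Consider a sequence of transitive matrices $W$ with $(1-\beta)\tau\to\infty$, and plants with $\gamma=\sigma=1$ and bounded $\ell$. Then $L\tau\,\eta_{\rm out}\to2$.*

*Proof.* For output costs, $\langle p,d\rangle\le\sqrt N\|Jp\|\|h\|$. Also $\|g^\perp\|\le\|p^\perp\|$ and $\|Jg\|\le\|Jp\|$. Insert (8) in (9), and use $2\|Jp\|_T\|p^\perp\|_T\le\|p\|_T^2$. Equilibria exist by Theorem 3, so Lemma 2 gives convergence whenever $\eta L(\tau+2\ell+1)<2$. Since $\tau\to\infty$, this proves the lower bound.

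Conversely, Lemma 1 and (17) give

$$\pi_2(P^{(s)})\ge\|P^{(s)}\|_F\ge\frac{s\tau}{1+s/(1-\beta)}.$$

Take $s=\sqrt{(1-\beta)/\tau}$ and $\theta=1-(2\ell+1)s$. Then $s/(1-\beta)\to0$, $s\tau\to\infty$ and $\theta\to1$. The right side of (15) is thus at most $(2+o(1))/\tau$. ∎

## 4 Analytical Examples

Consider identical decoupled subsystems $x^{k+1}=\nu x^k+(1-\nu)v^k+w$, $y=x$, with fixed $\nu\in[0,1)$. Here $\gamma=\rho=\sigma=1$ and $\ell=1/(1-\nu)$, so any dependence on $N$ comes from the controller.

**Tori.** For the lazy walk on $\mathbb Z_n^d$, with $d$ fixed and $N=n^d$, the eigenvalues of $I-W$ are $\frac1d\sum_{l=1}^d\sin^2(\pi\xi_l/n)$, for $\xi\in\mathbb Z_n^d$. Hence $\tau^2$ has the order of $n^4\sum_{0<\|\xi\|\le n}\|\xi\|^{-4}$, summed over integer vectors. All three safe stepsizes have the following orders as $N\to\infty$.

| Control graph | Spectral gap | $L\,\times$ safe stepsize |
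|---|---|---|
| Torus, $d\le3$ | $N^{-2/d}$ | $N^{-2/d}$ |
| Torus, $d=4$ | $N^{-1/2}$ | $(N\log N)^{-1/2}$ |
| Torus, $d\ge5$ | $N^{-2/d}$ | $N^{-1/2}$ |
| Expander, or $W=J$ | $1$ | $N^{-1/2}$ |

From dimension five on, additional connectivity does not improve the order.

**An explicit instability under perfect averaging.** Take $W=J$, scalar blocks, $\nu=0$, $w=0$ and $N\ge4$. With $q=\mathbf 1/\sqrt N$, let

$$\Phi_i(y)=\tfrac12\|y\|^2-\tfrac12y_i\,q^Ty.$$

Every Hessian has its spectrum in $[1/4,3/2]$, so ordinary DGD is stable for $\eta<2/3$. Put $c=1-1/\sqrt N$ and $b=c^2\sqrt N/2$. If $\bar u$, $v$ and $y$ start as multiples of $q$, they remain so, and their coefficients obey

$$\bar u^{k+1}=\bar u^k-\eta cy^k,\qquad v^{k+1}=\bar u^k+\eta by^k,\qquad y^{k+1}=v^k.$$

The characteristic polynomial $(z-1)(z^2-\eta b)+\eta c$ equals $\eta(\sqrt N-1)-2$ at $z=-1$. The loop thus has an eigenvalue below $-1$ whenever $\eta>2/(\sqrt N-1)$, although the costs are uniformly well conditioned.

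**The two thresholds differ.** Let $\xi$ be the unit vector along $\varepsilon_1-\mathbf 1/N$, and let $W=J+(1-N^{-1/2})\xi\xi^T$. This describes a clique with one weakly attached agent, and $Z=I-J+(\sqrt N-1)\xi\xi^T$. The first column gives $\tau\ge N-1$. Since $\pi_2(\xi\xi^T)=\|\xi\|_\infty\|\xi\|_1\le2$, we have $\kappa\le3\sqrt N$. Hence $\eta_{\rm loc}/\eta_{\rm gen}$ grows at least as a constant times $\sqrt N$.

## 5 Conclusions

Under Assumptions 1–3 and the stated nondegeneracy conditions on the plant, we determined how the safe stepsize of feedback distributed gradient descent depends on the control graph. It has order $1/(L\tau)$ for general convex costs. In large networks it has order $1/(L\kappa)$ for local-input costs, for which the limiting input is exactly optimal. For fixed plant constants, no graph avoids a loss of order $\sqrt N$ relative to ordinary DGD. Input constraints, directed graphs, and local output measurements are natural next cases.
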